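\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\spn}{sp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\widetilde{\mathcal{O}}}
\newcommand{\SW}{\texttt{Reg-SW}}
\newcommand{\SELL}{\texttt{Reg-SELL}}
\newcommand{\BID}{\texttt{Reg-BID}}

\title{Minimax Online Learning for the Dynamic Vickrey-Clarke-Groves Mechanism in Weakly Communicating Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a seller can learn the dynamic Vickrey-Clarke-Groves (VCG) mechanism when the market is an unknown average-reward Markov decision process (MDP) that is never reset. Leon and Etesami treated markets in which every transition probability has a known positive lower bound. Their regret bounds contain a term linear in the horizon $T$, and no tuning brings them below order $T^{3/4}$ in general. We give an algorithm for all weakly communicating MDPs that needs no knowledge of the horizon or the dynamics. With $n$ bidders, $S$ states, $A$ allocations and bias span $H$, the social welfare and each bidder's utility stay within $\tOh((n^2HSA)^{1/3}T^{2/3})$ of their VCG values, and the seller's utility within $n$ times this amount, up to lower-order terms. A lower bound shows that these guarantees are jointly optimal in $n$, $H$, $S$, $A$ and $T$, up to logarithmic factors. Every payment lies between zero and the bidder's previous report, so individual rationality holds exactly on every trajectory. Against stationary rivals, a bidder gains at most $\tOh(T^{2/3})$ by misreporting.
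\end{abstract}

\section{Introduction}\label{sec:intro}

Mechanism design asks how to allocate goods well when their values are known only to self-interested participants. For a single auction, the Vickrey-Clarke-Groves (VCG) mechanism \cite{vickrey,clarke,groves} gives the classical answer. It selects the allocation of largest reported welfare and charges each bidder the loss that she causes to the others. The resulting auction is efficient, truthful and individually rational.

Advertising slots, spectrum and computing capacity are sold repeatedly, and today's allocation changes tomorrow's market. The VCG principle extends to such markets when their dynamics are known \cite{bergemann}. In practice the seller has to learn the dynamics, and the bidders discover their values only by receiving the goods.

Leon and Etesami \cite{leon} formulated this learning problem as an average-reward Markov decision process (MDP) without resets. They assume that every transition has probability at least a known $\alpha>0$. Their main theorem bounds the social welfare regret by
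\begin{equation}\label{eq:old}
\tOh\big(\epsilon Tn+\alpha^{-4/3}\delta^{-1/3}S^{-1/2}T^{2/3}n\big),
\end{equation}
and the seller's and bidders' regrets by $n$ times this quantity. Here $\delta$ is a forced exploration rate, which must be small enough to cost at most $\epsilon$ per round and player. Their mechanism is $\Oh(n\epsilon)$-approximately efficient, and it is truthful and individually rational in the limit of time averages. They leave unichain and weakly communicating MDPs as an open problem.

In this paper, we solve that problem and determine the optimal regret. There are three difficulties. First, the payments depend on the optimal welfare of $n$ fictitious markets, each with one bidder removed. These cannot be learned by visiting every state, because some states may be unreachable. Second, the right amount of exploration depends on an unknown bias span, and a rule that adapts to the data can be influenced by the bidders. Third, exact individual rationality forbids charging a bidder more than she reports, which invites her to win allocations with high reports and then avoid payment with low ones.

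We address the first two difficulties by running an optimistic policy for one fictitious market at a time, with shared data. The bonuses collected in a short run certify how accurate the optimistic value is. The seller always explores the market with the worst certificate, and he stops when the cost of exploration matches the certified error in the prices. For the third difficulty, he collects payments in instalments and disregards a bidder whose reports fall persistently below what her earlier reports predicted. Our contributions are the following.
\begin{itemize}
\item We give an algorithm for all weakly communicating MDPs whose only parameter is a confidence level. The leading term of the social welfare regret, and of each bidder's regret, is $\tOh((n^2HSA)^{1/3}T^{2/3})$. In the setting of \cite{leon} this is at most $\tOh((n^2A/\alpha)^{1/3}T^{2/3})$.
\item We prove a matching lower bound for the three regrets taken together. It holds already in the setting of \cite{leon}, with known deterministic rewards.
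\item The mechanism never pays a bidder and is individually rational on every trajectory. The gain from misreporting against stationary rivals is $\tOh(T^{2/3})$, and we show that some restriction on the rivals is necessary.
\end{itemize}

\subsection*{Related Works}

The closest work is \cite{leon}, whose model and benchmark we adopt. Kandasamy et al.\ \cite{kandasamy} introduced the three regrets in a bandit setting, together with the joint criterion used in Theorem~\ref{thm:lower}, and showed that $T^{2/3}$ is the optimal dependence on $T$. Qiu et al.\ \cite{qiu} obtained this exponent for episodic linear MDPs through reward-free exploration, and Lyu et al.\ \cite{lyu} studied learning from offline data. These models have resets. Exploring free of charge and pricing with optimistic estimates are ideas from this line of work.

For a single average-reward objective, the optimal regret is $\sqrt{HSAT}$ up to logarithmic factors \cite{jaksch,boone,zamir}. Our planner is a finite-horizon variant of that of Zamir, Zurek and Chen \cite{zamir}, who combine span clipping \cite{fruit} with Bernstein bonuses \cite{azar,zhang} and let the clipping level grow with the horizon. Our variance calculations follow the same tradition. A regret bound for one objective does not provide the prices, which concern $n$ other objectives. Exploration for several rewards is studied in episodic MDPs in \cite{chen}. Wang \cite{wang} gives an observable stopping certificate for one reward in communicating MDPs, with lower-order terms that depend on the diameter.

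Deferred payments with learned values appear in \cite{nazerzadeh}. Shen, Wang and Zuo \cite{shen} use credit accounts to obtain ex post individual rationality. Chassang and Kapon \cite{chassang} approximate VCG under limited liability by ignoring participants who fall behind on their payments. Our payment rule adapts these ideas to unknown controlled dynamics, using a cumulative sum test \cite{page} on each bidder's own reports.

\medskip\noindent\textbf{Notation:}
We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. For a vector $v$ and a distribution $q$ on the states, $\spn(v)=\max v-\min v$, and $qv$ and $\sigma_q(v)$ are the mean and standard deviation of $v$ under $q$. Inequalities between functions are pointwise. The symbols $\lesssim$ and $\Oh$ hide absolute constants. In our results, $\tOh$ also hides a factor $\log^2(2nT/\zeta)$, where $\zeta$ is the confidence parameter.

\section{Problem Formulation}\label{sec:model}

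A seller (player $0$, he) faces $n$ bidders (players $1,\dots,n$, she). The market has a set $\states$ of $S$ states, a set $\actions$ of $A$ allocations, and transition distributions $P_{s,a}=P(\cdot|s,a)$. Player $j$ has mean reward $r_j:\states\times\actions\to[0,c_j]$, where $c_0=c_{\max}$ and $c_j=1$ for $j\in[n]$. Let
\[
m\triangleq n+c_{\max},\qquad R\triangleq\sum_{j=0}^n r_j,\qquad R_{-i}\triangleq R-r_i\quad(i\in[n]).
\]
In informal statements we treat $c_{\max}$ as a constant, so that $m=\Oh(n)$.

\begin{assum}\label{as:wc}
The MDP is weakly communicating. That is, there is a closed set of states, each reachable from every other under some policy, and all remaining states are transient under every policy.
\end{assum}

This class contains all unichain MDPs and all communicating MDPs. In particular, it contains those satisfying the condition of \cite{leon},
\begin{equation}\label{eq:alpha}
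P(s'|s,a)\ge\alpha>0\qquad\text{for all }s,a,s'.
\end{equation}

The online auction proceeds as follows. The seller knows neither $P$ nor the reward functions. In round $t$ he observes the state $s^t$, chooses an allocation $a^t$, and charges $p_i^t$ to bidder $i$. Each player $j$ then privately receives a reward $r_j^t\in[0,c_j]$, each bidder reports a number $b_i^t\in[0,1]$, and the market moves to $s^{t+1}$. We set $b_0^t=r_0^t$. Conditionally on everything up to the choice of $a^t$, the next state has law $P_{s^t,a^t}$, and $r_j^t$ has a law that depends only on $(s^t,a^t)$, with mean $r_j(s^t,a^t)$. Independence across players is not required.

Bidder $i$ is \emph{truthful} if $b_i^t=r_i^t$ for all $t$. Her strategy is \emph{stationary} if the conditional law of $b_i^t$ is a fixed function of $(s^t,a^t)$; this includes submitting a fixed table of bids. A general strategy may depend on the whole history. The realized welfare and utilities are
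\[
R^t=\sum_{j=0}^n r_j^t,\qquad R^t_{-i}=R^t-r_i^t,\qquad u_i^t=r_i^t-p_i^t,\qquad u_0^t=r_0^t+\sum_{i=1}^np_i^t .
\]

\section{Preliminaries}\label{sec:prelim}

Under Assumption~\ref{as:wc}, the optimal long-run average $g(f)$ of a reward function $f$ does not depend on the initial state. It is the unique number for which
\begin{equation}\label{eq:bellman}
g(f)+h(s)=\max_{a}\{f(s,a)+P_{s,a}h\}\qquad(s\in\states)
\end{equation}
has a solution $h$ \cite[Chapters 8--9]{puterman}. Let $h_f$ be a solution of least span. The normalized objectives of the auction are $f_0=R/m$ and $f_i=R_{-i}/m$ for $i\in[n]$. Define
\[
H\triangleq\max\Big\{1,\max_{0\le i\le n}\spn(h_{f_i})\Big\},\qquad
\bar H\triangleq\max\Big\{1,\sup_{0\le f\le1}\spn(h_f)\Big\}.
\]
Thus $H\le\bar H$. The parameter $H$ will govern truthful play. The parameter $\bar H$ depends only on $P$ and will govern misreporting. The finite-horizon optimal values are $V_0^f=0$ and $V^f_\ell(s)=\max_a\{f(s,a)+P_{s,a}V^f_{\ell-1}\}$. The following standard facts are proved in Appendix~\ref{ap:aux}.

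\begin{prop}\label{prop:span}
For all $\ell$ and $s$, $|V_\ell^f(s)-\ell g(f)|\le\spn(h_f)$, and hence $\spn(V^f_\ell)\le2\spn(h_f)$. Moreover, $\bar H$ is finite. It is at most $\max\{1,D\}$ if the MDP has diameter $D$, and at most $1/(\alpha S)$ under \eqref{eq:alpha}.
\end{prop}

\section{Offline Infinite-Horizon VCG Mechanism}\label{sec:offline}

The benchmark is the mechanism of \cite{leon} for a known MDP. It follows a policy that is optimal for $R$ and charges $p_i^*(s,a)=g(R_{-i})-R_{-i}(s,a)$. Its average social welfare and average utilities are
\[
w^*=g(R),\qquad u_i^*=g(R)-g(R_{-i}),\qquad u_0^*=w^*-\sum_{i=1}^nu_i^* .
\]
Since $R-1\le R_{-i}\le R$, we have
\begin{equation}\label{eq:cheap}
w^*-1\le g(R_{-i})\le w^* .
\end{equation}
Hence $u_i^*\in[0,1]$. It also follows that a policy that is optimal without bidder $i$ loses at most $1$ in welfare per round, whereas an arbitrary policy may lose $m$. Our exploration relies on this fact.

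\section{Online Learning for the VCG Mechanism with Unknown MDP}\label{sec:online}

We compare an online mechanism with the benchmark through the realized regrets
\begin{align*}
\SW(T)&\triangleq Tw^*-\sum_{t=1}^TR^t, & \SELL(T)&\triangleq Tu_0^*-\sum_{t=1}^Tu_0^t,\\
\BID_i(T)&\triangleq Tu_i^*-\sum_{t=1}^Tu_i^t, & \BID(T)&\triangleq\sum_{i=1}^n\BID_i(T).
\end{align*}
They satisfy $\SW=\SELL+\BID$. The regrets defined in \cite{leon} are the expectations of these three quantities.

Our mechanism is Algorithm~\ref{alg:main}. The following subsections define its components and state their properties. The lemmas are proved in Appendix~\ref{ap:lemmas}.

\begin{algorithm}[ht]
\caption{Learning VCG with certified prices}\label{alg:main}
\begin{algorithmic}[1]
\Require $\zeta\in(0,1)$. Set $y_j^0=0$ for all $j\in[n]$.
\For{episode $k=1,2,\dots$}
\State Discard all data. Set $M=0$, and set $\omega_j=\infty$ and $z_j=0$ for all $j\in[n]$.
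\For{each of the $SAL$ blocks}
\State Compute the tables $\hat r_0,\dots,\hat r_n$ by \eqref{eq:ucb}.
\If{$M<mSA\max_j\omega_j$} \Comment{pricing block for bidder $i$}
\State Pick $i\in\argmax_j\omega_j$ and set $\hat f=\frac1m\big(\sum_{j=0}^n\hat r_j-\hat r_i\big)$.
\Else \Comment{allocation block}
\State Set $\hat f=\frac1m\sum_{j=0}^n\hat r_j$.
\EndIf
\State Compute $Q_\ell$ and $U_\ell$ for $\ell\in[L]$ by \eqref{eq:plan}. Let $s^{\rm in}$ be the current state.
\For{$\ell=L,\dots,1$, with $t$ the current round}
\State Choose $a^t\in\argmax_aQ_\ell(s^t,a)$ and charge $p_j^t=y_j^{t-1}$ to each bidder $j$.
\State Collect the reports and update each $z_j$ by \eqref{eq:audit}.
\State Set each $y_j^t$ to $0$ in a pricing block, and by \eqref{eq:instal} in an allocation block.
\EndFor
\If{this was a pricing block, with width $W$ given by \eqref{eq:width}}
\State Increase $M$ by one. If $W<\omega_i$, set $\omega_i=W$ and $G_i=mU_L(s^{\rm in})/L$.
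\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Learning in Episodes}

Episode $k$ uses the parameters
\[
L=2^k,\qquad T_k=SAL^2,\qquad C=T_k^{1/10},\qquad \iota=\log\big(20(n+1)T_k^4/\zeta\big).
\]
It has $T_k$ rounds, divided into $SAL=\sqrt{SAT_k}$ \emph{blocks} of $L$ rounds. It begins with a \emph{pricing phase}, and the remaining blocks form the \emph{allocation phase}. The market is never reset. Errors within the episode will be measured by
\[
\Lambda\triangleq CS\sqrt{AT_k}\,\iota^2,\qquad
\Delta_k(K)\triangleq(m^2KSA)^{1/3}T_k^{2/3}\iota+m\Lambda .
\]

Appendix~\ref{ap:event} defines an event $\mathcal E_k$ that has probability at least $1-\zeta/T_k$ under all bidding strategies. \emph{The lemmas of this section concern one episode with $C\ge2H$, and they hold on $\mathcal E_k$.} They use no other property of the value of $C$. An \emph{interval} is a set of consecutive rounds of the episode.

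\subsection{Confidence Bounds}

All estimates are computed at the start of a block and frozen during it. Let $N(s,a)$ count the visits to $(s,a)$ so far in the episode. Let $\bar P_{s,a}$ be the empirical next-state distribution and $\bar b_j(s,a)$ the average report of player $j$ over these visits. If $N(s,a)=0$, take the uniform distribution and $0$. Define
\begin{equation}\label{eq:ucb}
x=\frac{\iota}{\max\{1,N\}},\qquad
\hat r_j=\begin{cases}0,&\text{if }j\in[n]\text{ and }z_j>\sqrt{T_k\iota},\\ \min\{c_j,\ \bar b_j+c_j\sqrt x\},&\text{otherwise,}\end{cases}
\end{equation}
and let $\varepsilon=\min\{1,2\sqrt x\}$. We write $x^t,\varepsilon^t,\hat r_j^t,\hat f^t$ for the entries of the current tables at $(s^t,a^t)$. The statistic $z_j$ measures how far the reports of bidder $j$ have fallen short of her table. After each round it is updated by
\begin{equation}\label{eq:audit}
z_j\leftarrow\big(z_j+\hat r_j^t-\varepsilon^t-b_j^t\big)^+ .
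\end{equation}

\begin{lem}\label{lem:audit}
(a) If $j$ is the seller or a truthful bidder, then $r_j\le\hat r_j\le r_j+c_j\varepsilon$ in every block.
(b) For every player $j$, truthful or not, and every interval $I$, $\sum_{t\in I}(\hat r_j^t-b_j^t)\lesssim c_j\Lambda$.
\end{lem}

\subsection{Policy Update}

Each block has an objective $\hat f$ with values in $[0,1]$. Starting from $U_0=0$, the seller computes for $\ell=1,\dots,L$
\begin{equation}\label{eq:plan}
\begin{aligned}
\beta_\ell(s,a)&=2\sqrt{x(s,a)}\,\big(1+\sigma_{\bar P_{s,a}}(U_{\ell-1})\big)+7SC^2x(s,a),\\
Q_\ell(s,a)&=\hat f(s,a)+\bar P_{s,a}U_{\ell-1}+\beta_\ell(s,a),\\
U_\ell(s)&=\min\Big\{\max_aQ_\ell(s,a),\ C+\min_{s'}\max_aQ_\ell(s',a)\Big\}.
\end{aligned}
\end{equation}
In particular, $\spn(U_\ell)\le C$. When $\ell$ rounds of the block remain, he acts greedily with respect to $Q_\ell$. The amortized cost is $\Oh(S^2A+nSA)$ operations per round. The \emph{width} $W$ of a block is the total bonus along its trajectory, and $X$ is the corresponding total of $x$:
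\begin{equation}\label{eq:width}
W\triangleq\sum_{t\in\text{block}}\beta_\ell(s^t,a^t),\qquad X\triangleq\sum_{t\in\text{block}}x^t .
\end{equation}
In such sums, $\ell$ is always the number of rounds left in the block, round $t$ included.

\begin{lem}\label{lem:opt}
If $f_i\le\hat f$ for some $0\le i\le n$, then $U_L(s)\ge Lg(f_i)-H$ for all $s$.
\end{lem}

The next lemma shows that the width, which the seller observes, bounds the error in the other direction. It also shows that false reports cannot inflate the width by much.

\begin{lem}\label{lem:width}
Consider a pricing block for bidder $i$ with initial state $s^{\rm in}$.

(a) If all bidders other than $i$ are truthful, then $U_L(s^{\rm in})\le Lg(f_i)+\Oh(W+C\iota)$, and with $K=H$,
\begin{equation}\label{eq:W}
W\lesssim\sqrt{KLX}+SC^2X+\iota .
\end{equation}

(b) If $C\ge2\bar H$, then \eqref{eq:W} holds with $K=\bar H$ for arbitrary reports.
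\end{lem}

Optimism also gives a lower bound on the \emph{reported} welfare over every interval. This is what will make the payments collectable.

\begin{lem}\label{lem:reported}
Let $I$ be an interval and $\gamma\le m$. Suppose that each block meeting $I$ has an index $0\le i\le n$ with $f_i\le\hat f$ and $mg(f_i)\ge\gamma$. Then $\sum_{t\in I}\sum_{j=0}^nb_j^t\ge|I|\gamma-\Oh(m\Lambda)$.
\end{lem}

\subsection{Pricing Phase}

No charges accrue in this phase. The number $\omega_i$ is the smallest width of a pricing block for bidder $i$, and $G_i$ is the estimate of $g(R_{-i})$ from that block. After $M$ blocks, exploration has cost about $ML$, while the error in $G_i$ would cost about $T_km\omega_i/L=mSAL\omega_i$ over the episode. The phase ends when the first cost reaches the second for every $i$.

\begin{lem}\label{lem:pricing}
Let $M$ be the total number of pricing blocks in the episode.

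(a) If all bidders are truthful, then $ML\lesssim\Delta_k(H)$. If $C\ge2\bar H$, then $ML\lesssim\Delta_k(\bar H)$ for arbitrary reports.

(b) If the allocation phase is reached and all bidders other than $i$ are truthful, then
\[
-m\Lambda\le T_k\big(G_i-g(R_{-i})\big)\le\Oh(ML+m\Lambda).
\]
\end{lem}

\subsection{Allocation Phase}

In round $t$ of this phase, bidder $i$ is billed the estimated VCG price $B_i^t$. She pays toward her outstanding balance an instalment $y_i^t$, which is collected in the next round:
\begin{equation}\label{eq:instal}
B_i^t=G_i-\sum_{0\le j\le n,\ j\ne i}b_j^t,\qquad
y_i^t=\min\Big\{b_i^t,\ \Big(\sum_{\tau\le t}B_i^\tau-\sum_{\tau<t}y_i^\tau\Big)^+\Big\}.
\end{equation}
The sums over $\tau$ run over the current allocation phase. Any balance left at the end of the episode is dropped.

\begin{lem}\label{lem:instal}
Let $I$ be an initial segment of the allocation phase. Then
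\[
\min_{(I',I'')}\Big\{\sum_{t\in I'}B_i^t+\sum_{t\in I''}b_i^t\Big\}\le\sum_{t\in I}y_i^t\le\max_{(I',I'')}\sum_{t\in I'}B_i^t,
\]
where $(I',I'')$ ranges over the splittings of $I$ into an initial and a final segment, either possibly empty.
\end{lem}

\section{Main Results}\label{sec:results}

Our first theorem gives the guarantees of Algorithm~\ref{alg:main}. It is proved in Appendix~\ref{ap:main}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:wc} hold, let $\zeta\in(0,1)$, and define
\begin{equation}\label{eq:Delta}
\Delta(K,T)\triangleq(m^2KSA)^{1/3}\,T^{2/3}+mS\sqrt A\,T^{3/5}+mK^{10}.
\end{equation}
Algorithm~\ref{alg:main} has the following properties. In items 1--4 all bidders are truthful. The bounds in items 1--3 hold in expectation, and also with probability at least $1-\zeta$ for all $T\ge1$ simultaneously.
\begin{enumerate}
\item \textup{(Social welfare regret)} $|\SW(T)|\le\tOh(\Delta(H,T))$.
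\item \textup{(Seller's regret)} $|\SELL(T)|\le\tOh(n\Delta(H,T))$.
\item \textup{(Bidders' regret)} $|\BID_i(T)|\le\tOh(\Delta(H,T))$ for every $i\in[n]$. Consequently, $|\BID(T)|\le\tOh(n\Delta(H,T))$.
\item \textup{(Efficiency)} $\SW(T)/T\to0$ almost surely and in mean.
\item \textup{(Individual rationality)} On every trajectory, $p_i^1=0$ and $0\le p_i^{t+1}\le b_i^t$. A truthful bidder has $\sum_{t=1}^Tu_i^t\ge0$ for all $T$, whatever the others do.
\item \textup{(Truthfulness)} Fix stationary strategies for the bidders other than $i$. Let $u_i^t$ and $\tilde u_i^t$ be the utilities of bidder $i$ under truthful reporting and under an arbitrary strategy. Then, for all $T$,
\[
\E\Big[\sum_{t=1}^T(\tilde u_i^t-u_i^t)\Big]\le\tOh(\Delta(\bar H,T)).
\]
\end{enumerate}
If a bound $H_0\ge\bar H$ is known and the algorithm uses $C=2H_0$ in every episode, the last two terms of \eqref{eq:Delta} can be replaced by $mH_0S\sqrt{AT}$.
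\end{thm}

\begin{rem}
In the setting of \cite{leon}, the seller knows $\alpha$ and may take $H_0=1/(\alpha S)$. Theorem~\ref{thm:main} then replaces \eqref{eq:old} by
\[
\tOh\big((n^2A/\alpha)^{1/3}T^{2/3}+n\sqrt{AT}/\alpha\big).
\]
The parameter $\delta$ in \eqref{eq:old} is a lower bound on the frequency of every state-action pair, so $\delta\le1/(SA)$. Also $S\le1/\alpha$. The second term of \eqref{eq:old} alone is therefore at least $n\alpha^{-7/6}A^{1/3}T^{2/3}$, which is at least each of our two terms when $T\ge A$. The exponent of $T$ improves as well. In a one-state market with rewards $0$ and $1$, one needs $\delta\le\epsilon$, and $\epsilon T+\epsilon^{-1/3}T^{2/3}\ge T^{3/4}$ for every $\epsilon$. The rate $T^{2/3}$ stated in a remark of \cite{leon} for a known horizon does not account for this dependence of $\delta$ on $\epsilon$.
\end{rem}

The next theorem, proved in Appendix~\ref{ap:lower}, shows that the leading term is optimal for the joint criterion of \cite{kandasamy,qiu}.

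\begin{thm}\label{thm:lower}
There are absolute constants $c,c'>0$ with the following property. Let $n\ge2$, $S\ge2$, $A\ge4$, $0<\alpha\le1/(4S\lceil\log_2S\rceil)$ and $T\ge c'n^2A/\alpha$. For every online mechanism there is a market satisfying \eqref{eq:alpha} in which, with truthful bidders and with probability at least $1/4$,
\[
\max\{n\,\SW(T),\ \SELL(T),\ \BID(T)\}\ge c\,n^{5/3}(A/\alpha)^{1/3}T^{2/3}.
\]
This holds even if the rewards are deterministic, the seller knows them and $T$, and payments are unrestricted.
\end{thm}

\begin{rem}
Given $H_0\ge4\lceil\log_2S\rceil$, take $\alpha=1/(H_0S)$. The markets in Theorem~\ref{thm:lower} then have $H\le H_0$. So, once $T$ exceeds a polynomial in the other parameters, the minimax order of the criterion over markets with $H\le H_0$ is
\[
n^{5/3}(H_0SA)^{1/3}T^{2/3},
\]
up to logarithmic factors, and Algorithm~\ref{alg:main} attains it without knowing $H_0$. As in \cite{kandasamy}, the lower bound concerns realized regrets. It makes no claim about the maximum of the three expectations, in which overcharging and undercharging can cancel.
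\end{rem}

Item 6 keeps the hypothesis of \cite{leon} that the rivals are stationary. Our last result, proved in Appendix~\ref{ap:adaptive}, shows that this hypothesis cannot simply be removed.

\begin{prop}\label{prop:adaptive}
Consider a mechanism with bounded payments that does not depend on the horizon. Suppose that $\SW(T)/T$ and $\BID_1(T)/T$ tend to zero in probability in every one-state market with two truthful bidders. Then there are such a market and a history-dependent strategy of bidder $2$ against which bidder $1$ gains at least $T/8-o(T)$ in expectation by misreporting.
\end{prop}

\section{Conclusion}

We have shown that the infinite-horizon VCG mechanism can be learned in every weakly communicating market, without prior knowledge and with exact individual rationality, at a regret whose leading term is minimax optimal up to logarithmic factors. Several questions remain. The lower-order terms in \eqref{eq:Delta} are not optimized, and the leading term dominates only after a large polynomial number of rounds. We have not proved that the bound on the gain from misreporting is optimal. It would also be useful to identify classes of learning rivals against which truthfulness survives despite Proposition~\ref{prop:adaptive}.

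\appendix

\section{Proof of Lemmas in Section~\ref{sec:online}}\label{ap:lemmas}

For a given block and pair $(s,a)$, we abbreviate $q=P_{s,a}$, $\bar q=\bar P_{s,a}$, $x=x(s,a)$ and $\kappa=SC^2x$. In sums over rounds, the pair is $(s^t,a^t)$. For a reward function $f$, write
\[
U_\ell-V^f_\ell=d_\ell+F_\ell,\qquad d_\ell\triangleq\min_s\big(U_\ell(s)-V_\ell^f(s)\big).
\]
If $2\spn(h_f)\le C$, then $0\le F_\ell\le2C$ by Proposition~\ref{prop:span}. We use Lemmas~\ref{lem:var} and~\ref{lem:count} of Appendix~\ref{ap:aux}, whose proofs are independent of this appendix.

\subsection{The Event $\mathcal E_k$}\label{ap:event}

Let $\xi^t=qU_{\ell-1}-U_{\ell-1}(s^{t+1})$. We define $\mathcal E_k$ as the event that the following statements hold for all blocks, pairs $(s,a)$, intervals $I$, and indices $0\le i,j\le n$.
\begin{enumerate}
\item[(E1)] $|\bar q(s')-q(s')|\le\sqrt{2xq(s')}+x$ for all $s'$.
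\item[(E2)] $|(\bar q-q)V_\ell^{f_i}|\le\sqrt{2x}\,\sigma_q(V_\ell^{f_i})+2Hx$ for all $0\le\ell<L$.
\item[(E3)] The average of $r_j^t$ over the $N(s,a)$ recorded visits is within $c_j\sqrt x$ of $r_j(s,a)$.
\item[(E4)] The sums over $t\in I$ of $r_j^t-r_j(s^t,a^t)$, of $h_{f_i}(s^{t+1})-qh_{f_i}$, and of $\xi^t$ are at most $c_j\sqrt{T_k\iota}$, $H\sqrt{T_k\iota}$ and $C\sqrt{T_k\iota}$ in absolute value, respectively.
\item[(E5)] In a pricing block for bidder $i$, let $s_{[\ell]}$ be the state when $\ell$ rounds remain. For each $(f,K)\in\{(f_i,H),(\hat f,\bar H)\}$ with $2K\le C$, the conclusions of Lemma~\ref{lem:var} hold for the two sequences
\[
F_\ell(s_{[\ell]})\in[0,2C],\qquad \max V^f_\ell-V^f_\ell(s_{[\ell]})\in[0,2K]\qquad(\ell=L,\dots,0).
\]
\end{enumerate}

Statements (E1)--(E3) are trivial when $N(s,a)=0$, since then $x\ge1$. The successive next states observed from a pair can be realized as an initial part of an i.i.d.\ sequence. For each possible value of $N(s,a)\le T_k$, Bernstein's inequality therefore gives (E1) and (E2). The Azuma--Hoeffding inequality gives (E3) and (E4). The functions in (E5) are determined at the start of the block, so Lemma~\ref{lem:var} applies conditionally on the past.

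Each application fails with probability at most $2e^{-\iota}$. The numbers of applications are at most $S^2AT_k$, $(n+1)SALT_k$, $(n+1)SAT_k$, $(2n+3)T_k^2$ and $4T_k$. Their sum is at most $10(n+1)T_k^3$, so $\mathbb P(\mathcal E_k)\ge1-\zeta/T_k$.

We record two consequences of (E1). Centering $v$ at $qv$ and applying the Cauchy--Schwarz inequality gives, for every vector $v$,
\begin{equation}\label{eq:anyv}
|(\bar q-q)v|\le\sqrt{2Sx}\,\sigma_q(v)+Sx\spn(v).
\end{equation}
Next, (E1) implies $|\bar q-q|\le q/2+2x$, so $q\le2\bar q+4x$ and $\bar q\le2q+4x$ entrywise. If $\spn(v)\le C$, then $\sigma_q^2(v)\le\sum_{s'}q(s')(v(s')-\bar qv)^2\le2\sigma_{\bar q}^2(v)+4SC^2x$. Hence
\begin{equation}\label{eq:swap}
\sqrt{2x}\,\sigma_q(v)\le2\sqrt x\,\sigma_{\bar q}(v)+3\kappa,
\end{equation}
and the same holds with $q$ and $\bar q$ exchanged.

\subsection{Proof of Lemma~\ref{lem:audit}}

Unrolling \eqref{eq:audit} shows that $z_j$ is the largest sum of $\hat r_j^t-\varepsilon^t-b_j^t$ over a possibly empty interval ending at the current round.

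(a) By (E3), $\hat r_j\le r_j+c_j\varepsilon$ in both cases of \eqref{eq:ucb}, and $\hat r_j\ge r_j$ in the second case. For a truthful bidder, each increment in \eqref{eq:audit} is thus at most $r_j(s^t,a^t)-r_j^t$. By (E4), $z_j\le\sqrt{T_k\iota}$ throughout, so the first case never occurs.

(b) Let $j$ be a bidder. The statistic $z_j$ grows by at most $L$ in a block. It cannot grow in a block that starts with $z_j>\sqrt{T_k\iota}$, because then $\hat r_j=0$. So $z_j\le\sqrt{T_k\iota}+L$ at all times, and by Lemma~\ref{lem:count},
\[
\sum_{t\in I}(\hat r_j^t-b_j^t)\le\sqrt{T_k\iota}+L+\sum_{t\in I}\varepsilon^t\lesssim\Lambda .
\]
For the seller, (a) and (E4) bound the sum by $c_0\sum_{t\in I}\varepsilon^t+c_0\sqrt{T_k\iota}\lesssim c_0\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:opt}}

We prove a more general statement, which is needed again below. For $\theta\ge0$, call $f$ a \emph{$\theta$-reference} for a block if $0\le f\le\hat f$, $2\spn(h_f)\le C$, and
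\begin{equation}\label{eq:ref}
|(\bar q-q)V^f_\ell|\le\sqrt{2x}\,\sigma_q(V^f_\ell)+2\kappa+\theta\qquad\text{for all }(s,a)\text{ and }0\le\ell<L.
\end{equation}
We claim that every $\theta$-reference satisfies
\begin{equation}\label{eq:mono}
d_\ell\ge d_{\ell-1}-\theta\qquad(\ell\in[L]).
\end{equation}

Fix $(s,a)$ and write $U,V,F$ for $U_{\ell-1},V^f_{\ell-1},F_{\ell-1}$. Since $0\le F\le2C$,
\[
2\sqrt x\,\sigma_{\bar q}(F)\le2\sqrt{2Cx\,\bar qF}\le\bar qF+2\kappa .
\]
By \eqref{eq:ref}, \eqref{eq:swap} and $\sigma_{\bar q}(V)\le\sigma_{\bar q}(U)+\sigma_{\bar q}(F)$,
\[
(q-\bar q)V\le2\sqrt x\,\sigma_{\bar q}(V)+5\kappa+\theta\le\beta_\ell(s,a)+\bar qF+\theta .
\]
As $U=V+d_{\ell-1}+F$, this gives $Q_\ell(s,a)\ge f(s,a)+qV+d_{\ell-1}-\theta$. Therefore $\max_aQ_\ell(s,a)\ge V_\ell^f(s)+d_{\ell-1}-\theta$ for every $s$. Since $\spn(V_\ell^f)\le C$, the second term in the definition of $U_\ell(s)$ obeys the same lower bound. This proves \eqref{eq:mono}.

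If $f_i\le\hat f$, then $f_i$ is a $0$-reference by (E2) and $2H\le C$. Hence $d_L\ge d_0=0$, and $U_L\ge V_L^{f_i}\ge Lg(f_i)-H$. \qed

\subsection{Proof of Lemma~\ref{lem:width}}

In case (a), take $(f,K,\theta)=(f_i,H,0)$. Lemma~\ref{lem:audit}(a) gives $f\le\hat f\le f+2\sqrt x$, so $f$ is a $0$-reference. In case (b), take $(f,K,\theta)=(\hat f,\bar H,\bar H/C)$. Then $\spn(V_\ell^f)\le2\bar H\le C$ and $\sigma_q(V_\ell^f)\le\bar H$, so \eqref{eq:anyv} gives
\[
|(\bar q-q)V_\ell^f|\le\bar H\sqrt{2Sx}+\kappa\le2\kappa+\frac{\bar H^2}{2C^2}\le2\kappa+\theta .
\]
In both cases, therefore, $f$ is a $\theta$-reference, $\hat f\le f+2\sqrt x$, and $C\theta\le K\le C/2$. We treat the two cases together.

\paragraph{One round.}
Consider a round $t$ of the block, and again write $U,V,F$ for the functions with index $\ell-1$. By \eqref{eq:ref}, \eqref{eq:swap} and \eqref{eq:anyv},
\begin{align*}
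(\bar q-q)V&\le2\sqrt x\,\sigma_{\bar q}(U)+\sqrt{2x}\,\sigma_q(F)+5\kappa+\theta,\\
(\bar q-q)F&\le\sqrt{2Sx}\,\sigma_q(F)+2\kappa .
\end{align*}
The action is greedy, so $U_\ell(s^t)\le Q_\ell(s^t,a^t)$. With $\beta^t=\beta_\ell(s^t,a^t)$, we obtain
\[
U_\ell(s^t)-f(s^t,a^t)-qU\le2\beta^t+\theta+\sqrt{8Sx}\,\sigma_q(F)\le e^t\triangleq7\beta^t+\theta+\frac{\sigma_q^2(F)}{16C}.
\]
The last step uses $\sqrt{8Sx}\,\sigma\le\sigma^2/(16C)+32SCx$ and $32\kappa\le5\beta^t$. Subtracting the inequality $V^f_\ell(s^t)-f(s^t,a^t)-qV\ge0$ yields
\begin{equation}\label{eq:step}
d_\ell-d_{\ell-1}+F_\ell(s^t)-qF_{\ell-1}\le e^t .
\end{equation}

\paragraph{Variance of the error.}
Let $\Phi=\sum_t\sigma_q^2(F_{\ell-1})$, summed over the block. By \eqref{eq:step} and \eqref{eq:mono}, $F_\ell(s^t)-qF_{\ell-1}\le e^t+\theta$. So (E5), for the first sequence, gives
\[
\Phi\le8C\Big(7W+2\theta L+\frac{\Phi}{16C}\Big)+72C^2\iota,
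\]
and therefore
\begin{equation}\label{eq:Phi}
\Phi\lesssim C(W+\theta L+C\iota).
\end{equation}

\paragraph{The certificate.}
Sum \eqref{eq:step} over the block and use (E5) and \eqref{eq:Phi}:
\begin{align*}
U_L(s^{\rm in})-V^f_L(s^{\rm in})&\le\sum_te^t+\sum_t\big(qF_{\ell-1}-F_{\ell-1}(s^{t+1})\big)\\
&\le7W+\theta L+\frac{\Phi}{16C}+\frac{\Phi}{2C}+2C\iota\lesssim W+\theta L+C\iota .
\end{align*}
In case (a), $\theta=0$ and $V_L^f\le Lg(f_i)+H$. This proves the first assertion.

\paragraph{The width.}
We have $\max V_\ell^f\le1+\max V^f_{\ell-1}$ and $V^f_\ell(s^t)\ge qV^f_{\ell-1}$. Thus each term of the second sequence in (E5) exceeds the conditional mean of the next term by at most $1$. It follows that
\[
\sum_t\sigma_q^2(V^f_{\ell-1})\le8KL+72K^2\iota .
\]
By \eqref{eq:swap} with $q$ and $\bar q$ exchanged, $\beta^t\lesssim\sqrt x\,(1+\sigma_q(V)+\sigma_q(F))+\kappa$. The Cauchy--Schwarz inequality, \eqref{eq:Phi} and $C\theta\le K\le C$ now give
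\[
W\lesssim\sqrt{KLX}+\sqrt{CWX}+C\sqrt{\iota X}+SC^2X .
\]
By the arithmetic-geometric mean inequality, the second term can be absorbed into the left side at the cost of $\Oh(CX)$, and the third is at most $C^2X+\iota$. This proves \eqref{eq:W}. \qed

\subsection{Proof of Lemma~\ref{lem:reported}}

The claim is trivial if $\gamma\le0$ or $\Lambda\ge T_k$. Otherwise $CS\sqrt A\le\sqrt{T_k}$, and hence $S^2AC^2\iota^2\le\Lambda$. In any round, the greedy choice, \eqref{eq:anyv} and $\spn(U_{\ell-1})\le C$ give
\[
U_\ell(s^t)-U_{\ell-1}(s^{t+1})\le\hat f^t+\xi^t+\Oh\big(C\sqrt{Sx^t}+SC^2x^t\big).
\]
Over a block meeting $I$, the left side sums to $U_L(s^{\rm in})$, which is at least $L\gamma/m-H$ by Lemma~\ref{lem:opt}.

Let $I^\circ$ be the union of the blocks contained in $I$ that are regular in the sense of Lemma~\ref{lem:count}. Then $|I\setminus I^\circ|\le(SA\iota+2)L$, so $C|I\setminus I^\circ|\lesssim\Lambda$. By (E4) and $|\xi^t|\le C$, we have $\sum_{I^\circ}\xi^t\lesssim\Lambda$. By Lemma~\ref{lem:count},
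\[
\sum_{t\in I^\circ}\big(C\sqrt{Sx^t}+SC^2x^t\big)\lesssim CS\sqrt{AT_k}\,\iota+S^2AC^2\iota^2\lesssim\Lambda .
\]
There are $SAL$ blocks and $HSAL\le\Lambda$. Since $\hat f\ge0$, we conclude that $\sum_{t\in I}\hat f^t\ge|I|\gamma/m-\Oh(\Lambda)$. Finally, $m\hat f\le\sum_j\hat r_j$ in every block, and Lemma~\ref{lem:audit}(b) gives $\sum_{t\in I}\sum_j(\hat r_j^t-b_j^t)\lesssim m\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:pricing}}

(a) Let $K=H$ in the first case and $K=\bar H$ in the second, so that \eqref{eq:W} holds for every pricing block. Put $J=M-1$, and let $\omega$ be the value of $\max_j\omega_j$ after $J$ blocks. The phase continued, so $\omega>J/(mSA)$. If $J<2(n+SA\iota)$, then $ML\lesssim m\Lambda$ and we are done. Assume the contrary.

Consider one of the first $J$ blocks whose bidder $i$ is selected again within these $J$ blocks. At that later selection, $\omega_i$ was at most the width of the block, and it was equal to $\max_j\omega_j$. This maximum never increases, so the width is at least $\omega$. Hence all but at most $n$ of the first $J$ blocks have width at least $\omega$.

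By Lemma~\ref{lem:count}, at least $J-n-SA\iota\ge J/2$ of those blocks are regular, and one of them has $X\le4SA\iota^2/J$. For that block, \eqref{eq:W} gives
\[
\frac{J}{mSA}\lesssim\iota\sqrt{\frac{KLSA}{J}}+\frac{S^2AC^2\iota^2}{J}+\iota .
\]
Comparing the left side with each term on the right, we get
\[
J\lesssim SA\big((m^2KL\iota^2)^{1/3}+C\sqrt{mS}\,\iota+m\iota\big).
\]
Multiply by $L$, and use $SAL^{4/3}=(SA)^{1/3}T_k^{2/3}$ and $SAL=\sqrt{SAT_k}$. This gives $ML\lesssim\Delta_k(K)$.

(b) The phase has stopped, so $\omega_i\le M/(mSA)$. In the block that defines $G_i$ we have $f_i\le\hat f$ by Lemma~\ref{lem:audit}(a). Lemmas~\ref{lem:opt} and~\ref{lem:width}(a) give
\[
-mH\le L\big(G_i-g(R_{-i})\big)\le\Oh(m\omega_i+mC\iota).
\]
Multiplying by $T_k/L=SAL$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:instal}}

Let $Y^t$ and $Z^t$ be the cumulative instalments and bills of bidder $i$ in the phase, both starting from $0$. By \eqref{eq:instal}, $Y^t=\min\{Y^{t-1}+b_i^t,\max\{Y^{t-1},Z^t\}\}$. Hence
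\[
\min\{Y^{t-1}+b_i^t,\ Z^t\}\le Y^t\le\max\{Y^{t-1},Z^t\},
\]
and both bounds follow by induction on the length of $I$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

We first fix an episode with $C\ge2H$ and work on $\mathcal E_k$. Let $I$ be an initial segment of the episode, and let $I_1$ and $I_2$ be its parts in the pricing and allocation phases.

By \eqref{eq:bellman}, $f_i(s,a)\le g(f_i)+h_{f_i}(s)-P_{s,a}h_{f_i}$ for every pair. Sum this along the trajectory and apply (E4). For every interval $I'$, whatever the reports,
\begin{equation}\label{eq:upper}
\sum_{t\in I'}R^t\le|I'|w^*+\Oh(m\Lambda),\qquad\sum_{t\in I'}R_{-i}^t\le|I'|g(R_{-i})+\Oh(m\Lambda).
\end{equation}

\subsection*{Social Welfare in One Episode}

Let all bidders be truthful. By Lemma~\ref{lem:audit}(a), $f_i\le\hat f$ in a pricing block for bidder $i$, and $f_0\le\hat f$ in an allocation block. Apply Lemma~\ref{lem:reported} to $I_1$ with $\gamma=w^*-1$, as \eqref{eq:cheap} permits, and to $I_2$ with $\gamma=w^*$:
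\begin{equation}\label{eq:lowerw}
\sum_{t\in I_1}R^t\ge|I_1|(w^*-1)-\Oh(m\Lambda),\qquad\sum_{t\in I_2}R^t\ge|I_2|w^*-\Oh(m\Lambda).
\end{equation}
Together with \eqref{eq:upper} and Lemma~\ref{lem:pricing}(a), this gives
\begin{equation}\label{eq:epSW}
\Big|\,|I|w^*-\sum_{t\in I}R^t\Big|\lesssim\Delta_k(H).
\end{equation}

\subsection*{A Bidder's Utility in One Episode}

Let bidder $i$ use any strategy, and let the others be truthful. Write $v^t=g(R_{-i})-R_{-i}^t$ for her realized VCG price. On $I_2$,
\[
B_i^t=v^t+G_i-g(R_{-i}),\qquad r_i^t-v^t=R^t-g(R_{-i}).
\]
Since $\hat r_i\ge0$, every allocation block has $f_i\le\hat f$, regardless of her reports. Lemma~\ref{lem:reported} with $\gamma=g(R_{-i})$ and Lemma~\ref{lem:pricing}(b) give, for every interval $I'\subseteq I_2$,
\[
\sum_{t\in I'}b_i^t\ge\sum_{t\in I'}v^t-\Oh(m\Lambda),\qquad\sum_{t\in I'}B_i^t\ge\sum_{t\in I'}v^t-m\Lambda .
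\]
By the lower bound in Lemma~\ref{lem:instal}, $\sum_{I_2}y_i^t\ge\sum_{I_2}v^t-\Oh(m\Lambda)$. Thus she cannot avoid paying the VCG price. On $I_1$ we have $y_i^t=0$ and $|r_i^t-u_i^*|\le1$. With \eqref{eq:upper}, we obtain
\begin{equation}\label{eq:epUp}
\sum_{t\in I}(r_i^t-y_i^t)\le|I|u_i^*+ML+\Oh(m\Lambda).
\end{equation}

Now let bidder $i$ be truthful as well. Consider any splitting $(I',I'')$ of $I_2$. Lemma~\ref{lem:pricing} gives $\sum_{I'}B_i^t\le\sum_{I'}v^t+\Oh(\Delta_k(H))$, and \eqref{eq:upper} gives $\sum_{I''}v^t\ge-\Oh(m\Lambda)$. By the upper bound in Lemma~\ref{lem:instal}, $\sum_{I_2}y_i^t\le\sum_{I_2}v^t+\Oh(\Delta_k(H))$. Combining this with \eqref{eq:lowerw}, \eqref{eq:epUp} and $ML\lesssim\Delta_k(H)$,
\begin{equation}\label{eq:epBid}
\Big|\,|I|u_i^*-\sum_{t\in I}(r_i^t-y_i^t)\Big|\lesssim\Delta_k(H).
\end{equation}

\subsection*{The Three Regrets and Efficiency}

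In every round, $|w^*-R^t|\le m$ and $|u_i^*-r_i^t+y_i^t|\le2$. Also, $\sum_{t\le T}p_i^t$ and $\sum_{t\le T}y_i^t$ differ by at most $1$. If $T\le T_1=4SA$, these facts bound the welfare regret and each bidder's regret by $\Oh(m\sqrt{SAT})$, which suffices.

Otherwise, every episode that has started by time $T$ has $T_k\le4T$. The lengths grow geometrically, so the sum over these episodes satisfies
\[
\sum_k\Delta_k(K)\le\tOh\big((m^2KSA)^{1/3}T^{2/3}+mS\sqrt A\,T^{3/5}\big).
\]
The episodes with $C<2K$ have $T_k<(2K)^{10}$, and they contribute $\Oh(mK^{10})$ in total. If instead $C=2H_0$, there are no such episodes for $K\le\bar H$, and the terms $m\Lambda$ sum to $\tOh(mH_0S\sqrt{AT})$.

All the events $\mathcal E_k$ hold together with probability at least $1-\zeta\sum_k4^{-k}\ge1-\zeta$. Summing \eqref{eq:epSW} and \eqref{eq:epBid} proves items 1 and 3 with this probability. In expectation, the failure of $\mathcal E_k$ adds at most $2mT_k\cdot\zeta/T_k\le2m$ per episode, so the same bounds hold. Item 2 follows from $\SELL=\SW-\BID$. By the Borel--Cantelli lemma, almost surely only finitely many $\mathcal E_k$ fail, and item 4 follows.

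\subsection*{Individual Rationality}

By construction, $p_i^1=0$ and $p_i^{t+1}=y_i^t\in[0,b_i^t]$. For a truthful bidder,
\[
\sum_{t=1}^Tu_i^t=r_i^T+\sum_{t<T}(b_i^t-y_i^t)\ge0 .
\]

\subsection*{Truthfulness}

The other bidders affect the algorithm and the utility of bidder $i$ only through their reports. We may therefore regard their stationary reports as their true rewards. This defines a market with the same kernel in which they are truthful. Its span parameter $H$ is at most $\bar H$. Let $u_i^*$ refer to this market.

Under an arbitrary strategy of bidder $i$, Lemma~\ref{lem:pricing}(a) and \eqref{eq:epUp} give $\sum_{t\in I}(r_i^t-y_i^t)\le|I|u_i^*+\Oh(\Delta_k(\bar H))$ on $\mathcal E_k$ whenever $C\ge2\bar H$. Summing over the episodes as above, with $K=\bar H$,
\[
\E\sum_{t=1}^T\tilde u_i^t\le Tu_i^*+\tOh(\Delta(\bar H,T)).
\]
Item 3, applied to the same market, gives $\E\sum_{t=1}^Tu_i^t\ge Tu_i^*-\tOh(\Delta(\bar H,T))$. Subtracting proves item 6. \qed

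\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

We hide one slightly better transition among many, as in \cite{jaksch}. As in \cite{kandasamy}, the hidden change affects the prices but not the efficient policy. Put
\[
\lambda=\alpha S,\quad d=\lceil\log_2S\rceil,\quad\nu=\lfloor n/2\rfloor,\quad\Delta=(n^2A/\alpha)^{1/3}T^{2/3},\quad\eta=\frac{\Delta}{nT},\quad c=10^{-3}.
\]
Then $\lambda d\le1/4$, $\nu\ge n/3$ and $\alpha\Delta\eta^2=A$. For $c'\ge1$ we also have $\eta\le1/n$.

\subsection*{The Markets}

There is a special state $\star$, and there are $S-1$ ordinary states, identified with the integers modulo $S-1$. In every round, with probability $\lambda$, a \emph{shuffle} sends the market to a uniformly random state. This ensures \eqref{eq:alpha}. In the base market $\mathcal M_0$, the remaining mass $1-\lambda$ is assigned as follows.
\begin{itemize}
\item At $\star$, every action stays at $\star$.
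\item At an ordinary state $s$, one \emph{safe} action stays at $s$.
\item The other $A-1$ actions at $s$ are \emph{probes}. A probe puts mass $\lambda$ on $\star$ and mass $1-2\lambda$ on an ordinary state. That state is $2s$ or $2s+1$ for two \emph{moving} probes, and $s$ for the $A-3$ \emph{resting} probes.
\end{itemize}
For a pair $z$ consisting of an ordinary state and a resting probe, the market $\mathcal M_z$ changes the two masses at $z$ to $\lambda(1+\eta)$ and $1-\lambda(2+\eta)$. There are $(S-1)(A-3)\ge SA/8$ such pairs.

All markets have the same initial state and the same deterministic rewards. Each of $\nu$ bidders, forming the first group, receives $\frac12+\frac1{4\nu}$ from a safe action. Each of $\nu$ other bidders receives $1$ at $\star$. All other rewards, including the seller's, are zero.

\subsection*{The Benchmarks}

For a reward function $f$, let $h(s)$ be the largest expected total reward from $s$ until the first shuffle. By its dynamic programming equation, $h$ solves \eqref{eq:bellman} with $g(f)=\frac\lambda S\sum_sh(s)$.

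Each of $R$ and $R_{-i}$ pays some amount $\phi$ on safe actions, $\psi$ at $\star$, and $0$ on probes. Thus $h(\star)=\psi/\lambda$. Suppose $h=\mu/\lambda$ on all ordinary states. In the dynamic programming equation, the safe action then has value $h(s)+\phi-\mu$. A probe with mass $\lambda(1+\eta')$ on $\star$ has value $h(s)+(1+\eta')\psi-(2+\eta')\mu$. So in $\mathcal M_0$ the solution is $\mu=\max\{\phi,\psi/2\}$.

For $f=R$ we have $\phi=\nu/2+1/4$ and $\psi=\nu$. In $\mathcal M_0$, the safe action is optimal and each probe loses exactly $1/2$. In $\mathcal M_z$, the changed probe loses $1/2-\eta(\psi-\phi)>0$. Hence $w^*$ is the same in all the markets.

For every $i$, an optimal policy for $R_{-i}$ in $\mathcal M_0$ can avoid resting probes. So $g(R_{-i})$ is at least as large in $\mathcal M_z$ as in $\mathcal M_0$. If $i$ is in the first group, then $\phi<\nu/2$ and $\psi=\nu$, so $\mu=\nu/2$ in $\mathcal M_0$, and every probe is optimal there.

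In $\mathcal M_z$, starting from any ordinary state, use $d$ moving probes that lead to the state of $z$, and then repeat $z$. Such a route exists because $2^d\ge S-1$. With probability $(1-2\lambda)^d\ge1/2$, the route is completed before a shuffle or a move to $\star$. The continuation value is then $\frac{\nu(1+\eta)}{\lambda(2+\eta)}\ge\frac\nu\lambda(\frac12+\frac\eta6)$, in place of $\frac{\nu}{2\lambda}$. Hence $\lambda h$ increases by at least $\nu\eta/12$ at every ordinary state, and $g(R_{-i})$ increases by at least $\nu\eta/24$.

Let $\Sigma_0$ and $\Sigma_z$ be the values of $\sum_{i=1}^nu_i^*$ in the two markets. We have shown that
\begin{equation}\label{eq:sep}
T(\Sigma_0-\Sigma_z)\ge T\nu^2\eta/24\ge n\Delta/216 .
\end{equation}

\subsection*{The Cost of Probing}

Let $N$ be the number of probes in the first $T$ rounds, and let $h$ correspond to $R$. In $\mathcal M_0$,
\[
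\SW(T)-\frac N2=\sum_{t=1}^T\big(P_{s^t,a^t}h-h(s^{t+1})\big)+h(s^{T+1})-h(s^1).
\]
Here $\spn(h)\le n/\lambda$, and $h(s^{t+1})\ne h(s^t)$ has conditional probability at most $2\lambda$. The second moment of the right side is therefore at most
\[
4n^2T/\lambda+2n^2/\lambda^2\le6n^2T/\alpha\le6(c')^{-1/3}\Delta^2 .
\]
For a large enough absolute constant $c'$, Chebyshev's inequality gives $|\SW(T)-N/2|\le c\Delta$ with probability at least $0.9$.

Suppose that the conclusion of the theorem fails in $\mathcal M_0$. With probability more than $3/4$, we then have $\SW(T)<c\Delta$ and $\BID(T)<cn\Delta$. So the event
\[
E=\Big\{N\le4c\Delta,\quad\SW(T)\ge-c\Delta,\quad\sum_{t=1}^T\sum_{i=1}^nu_i^t\ge T\Sigma_0-cn\Delta\Big\}
\]
has probability at least $0.65$ in $\mathcal M_0$. Since the rewards and $w^*$ are common to all the markets, $E$ is the same set of transcripts in each.

\subsection*{Change of Measure}

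Halt the interaction at the end of round $T$, or just before the number of probes would exceed $4c\Delta$. The halted transcript determines whether $E$ occurs. In $\mathcal M_0$, some pair $z$ is used at most $32c\Delta/(SA)$ times in expectation before halting.

Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, one use of $z$ contributes at most
\[
\lambda^2\eta^2\Big(\frac1\lambda+\frac1{1-3\lambda}\Big)\le2\lambda\eta^2 .
\]
By the chain rule, the divergence between the halted transcripts in $\mathcal M_0$ and $\mathcal M_z$ is at most $64c\,\alpha\Delta\eta^2/A=64c$. By Pinsker's inequality, $E$ has probability at least $0.65-\sqrt{32c}>1/4$ in $\mathcal M_z$. On $E$, in that market, \eqref{eq:sep} gives
\[
\SELL(T)=\SW(T)-\BID(T)\ge-c\Delta+n\Delta/216-cn\Delta\ge cn\Delta .
\]
This is the claimed bound. \qed

\section{Proof of Proposition~\ref{prop:adaptive}}\label{ap:adaptive}

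One item is given to one of the two bidders in each round. The winner $i$ receives a Bernoulli reward with mean $v_i$, and all other rewards are zero. Then $u_1^*=(v_1-v_2)^+$. Under truthful reports with $v_1\ne v_2$, the share of rounds won by the bidder of lower value tends to zero in probability.

Let $E$ be the event that bidder $2$ wins more than half of the first $t_0$ rounds. Choose $t_0$ so that, under truthful reports, $E$ has probability at most $1/4$ for $v=(\frac34,\frac12)$ and at least $3/4$ for $v=(\frac14,\frac12)$.

Let bidder $2$ report $0$ when she loses, and a fresh Bernoulli variable when she wins. Its mean is $1/2$, except that it drops to $1/4$ after round $t_0$ if $E$ occurred. Let $v_1=3/4$. Bidder $1$ either is truthful, or imitates a bidder of value $1/4$ for $t_0$ rounds and is truthful afterwards.

In both cases, the law of the sequence of allocations, reports and payments, restricted to $E$, has a bounded density with respect to truthful play at $v=(\frac34,\frac14)$. Indeed, only the laws of the reports in the first $t_0$ rounds differ. The same holds on the complement of $E$ with $v=(\frac34,\frac12)$. So the average utility of bidder $1$ tends in probability to $1/2$ on $E$ and to $1/4$ off $E$. By bounded convergence, its expectation tends to $\frac14+\frac14\mathbb P(E)$. The misreport raises $\mathbb P(E)$ by at least $1/2$, and hence this limit by at least $1/8$. \qed

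\section{Auxiliary Lemmas and Proofs}\label{ap:aux}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
Write $h=h_f$. The Bellman operator is monotone, commutes with adding constants, and maps $h$ to $h+g(f)$. Applying it $\ell$ times to $h-\max h\le0\le h-\min h$ proves the first claim.

Let $0\le f\le1$, so that $g(f)\in[0,1]$. Then $h(s)\ge P_{s,a}h-1$ for all $a$. By optional stopping, $h(s')-h(s)$ is at most the least expected time to reach $s'$ from $s$. This proves the bound by $D$. It also bounds $h(s')-h(s)$, uniformly in $f$, for every $s$ and every $s'$ in the closed set of Assumption~\ref{as:wc}. For a maximizing action in \eqref{eq:bellman}, $h(s)\le P_{s,a}h+1$. So $h(s)$ exceeds the maximum of $h$ on the closed set by at most the expected time to enter that set under a deterministic stationary policy. There are finitely many such policies, and hence $\bar H<\infty$.

Under \eqref{eq:alpha}, all rows of $P$ share a common part of mass $\alpha S$. Then \eqref{eq:bellman} gives $\spn(h)\le1+(1-\alpha S)\spn(h)$, which proves the last claim.
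\end{proof}

\begin{lem}\label{lem:var}
Let $Y_0,\dots,Y_L\in[0,\Gamma]$ be an adapted sequence. Let $\mu_t$ and $v_t$ be the conditional mean and variance of $Y_t$ given the past, and let $\iota\ge1$. With probability at least $1-2e^{-\iota}$,
\[
\sum_{t=1}^Lv_t\le4\Gamma\sum_{t=1}^L(Y_{t-1}-\mu_t)^++18\Gamma^2\iota,\qquad
\sum_{t=1}^L(\mu_t-Y_t)\le\frac1\Gamma\sum_{t=1}^Lv_t+\Gamma\iota .
\]
\end{lem}

\begin{proof}
Write $\E_t$ for the conditional expectation given the past. Let $Z_t$ be bounded martingale differences, and let $\lambda>0$ satisfy $\lambda Z_t\le1$. Since $e^u\le1+u+u^2$ for $u\le1$, the process $\exp(\lambda\sum Z_t-\lambda^2\sum\E_tZ_t^2)$ is a supermartingale. Hence $\sum Z_t\le\lambda\sum\E_tZ_t^2+\iota/\lambda$ with probability at least $1-e^{-\iota}$.

Taking $Z_t=\mu_t-Y_t$ and $\lambda=1/\Gamma$ gives the second inequality. For the first, write
\[
v_t=(\E_tY_t^2-Y_t^2)+(Y_t^2-Y_{t-1}^2)+(Y_{t-1}^2-\mu_t^2).
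\]
The first terms are martingale differences with conditional variance at most $\E_t(Y_t^2-\mu_t^2)^2\le4\Gamma^2v_t$. With $\lambda=1/(8\Gamma^2)$, their sum is at most $\frac12\sum v_t+8\Gamma^2\iota$. The second terms sum to at most $\Gamma^2$. Each third term is at most $2\Gamma(Y_{t-1}-\mu_t)^+$. Rearranging completes the proof.
\end{proof}

\begin{lem}\label{lem:count}
Call a block \emph{regular} if it visits each pair $(s,a)$ at most $\max\{1,N(s,a)\}$ times, where $N$ is the count at its start. An episode has at most $SA\iota$ irregular blocks. Over the rounds of its regular blocks,
\[
\sum x^t\le2SA\iota^2,\qquad\sum\sqrt{x^t}\le\iota\sqrt{2SAT_k}.
\]
Over all its rounds, $\sum\varepsilon^t\le4\iota\sqrt{SAT_k}$.
\end{lem}

\begin{proof}
An irregular block at least doubles $\max\{1,N(s,a)\}$ for some pair. This happens at most $\log_2T_k\le\iota$ times per pair. If the $j$-th visit to a pair lies in a regular block, then $j\le2\max\{1,N(s,a)\}$, so $x^t\le2\iota/j$. Summing over $j$ and over pairs gives $\sum x^t\le2SA\iota(1+\log T_k)\le2SA\iota^2$. The second bound follows from the Cauchy--Schwarz inequality. For the third, use $\varepsilon^t\le2\sqrt{x^t}$ in regular blocks, and $\varepsilon^t\le1$ in the at most $SAL\iota=\iota\sqrt{SAT_k}$ other rounds.
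\end{proof}

\end{document}
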